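\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\KN}[1]{\|#1\|_{(k)}}
\def\mA{\mathbf A}\def\mB{\mathbf B}\def\mC{\mathbf C}\def\mD{\mathbf D}
\def\mE{\mathbf E}\def\mF{\mathbf F}\def\mG{\mathbf G}\def\mI{\mathbf I}
\def\mL{\mathbf L}\def\mM{\mathbf M}\def\mN{\mathbf N}\def\mP{\mathbf P}
\def\mR{\mathbf R}\def\mS{\mathbf S}\def\mU{\mathbf U}\def\mV{\mathbf V}
\def\mW{\mathbf W}\def\mX{\mathbf X}\def\mY{\mathbf Y}\def\mZ{\mathbf Z}
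\def\mTh{\mathbf\Theta}\def\mOm{\mathbf\Omega}\def\mPi{\mathbf\Pi}

\title{Optimal CUR Matrix Decompositions in\\ Deterministic Almost Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An optimal CUR decomposition of an $m\times n$ matrix $\mA$ uses $O(k/\varepsilon)$ columns $\mC$, $O(k/\varepsilon)$ rows $\mR$ and a matrix $\mU$ of rank at most $k$ to achieve $\FN{\mA-\mC\mU\mR}^2\le(1+\varepsilon)\FN{\mA-\mA_k}^2$. Boutsidis and Woodruff computed one either with randomness in input-sparsity time, or without randomness in time $O(mn^3k/\varepsilon)$. For every fixed $\gamma>0$ we give a \emph{deterministic} algorithm that computes one in time
\[
O\Big(\nnz(\mA)\cdot k^{\gamma}\cdot(\varepsilon^{-1}\log mn)^{O(1)}+(m+n)\cdot\poly(k,\varepsilon^{-1},\log mn)\Big).
\]
The bound holds for every real matrix and does not depend on its condition number. To our knowledge it is new even for unconstrained rank-$k$ approximation, where earlier deterministic algorithms spend a fixed power of $k$ on each nonzero entry. The main tool computes, exactly and in almost linear time, many Gram matrices of a low-rank matrix from which some entries have been erased.
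\end{abstract}

\section{Introduction}
A CUR decomposition approximates $\mA\in\R^{m\times n}$ by a product $\mC\mU\mR$, where $\mC$ consists of $c$ columns of $\mA$, $\mR$ consists of $r$ rows of $\mA$, and $\mU\in\R^{c\times r}$. Its quality is measured against the truncated SVD $\mA_k$, which is the closest matrix of rank at most $k$. We write $\OPT=\FN{\mA-\mA_k}$.

\begin{definition}[The optimal CUR problem]\label{def:cur}
Given $\mA\in\R^{m\times n}$, $1\le k<\min\{m,n\}$ and $0<\varepsilon<1$, find a CUR decomposition with $c,r=O(k/\varepsilon)$, $\rank(\mU)\le k$ and
\[
\FN{\mA-\mC\mU\mR}^2\le(1+\varepsilon)\,\OPT^2 .
\]
\end{definition}

These orders of $c$ and $r$ cannot be lowered~\cite{DV06,BDM14,GS12}. Boutsidis and Woodruff~\cite{BW14} sought four properties of a CUR algorithm: optimal $c$ and $r$, optimal rank, input-sparsity time, and determinism. They gave two algorithms, each with three of the four. This leaves two questions.
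\begin{enumerate}
\item \textbf{One algorithm:} Can a deterministic algorithm solve the optimal CUR problem in time close to $\nnz(\mA)$, the number of nonzero entries?
\item \textbf{The role of randomness:} Even without the CUR constraint, is randomness necessary for the input-sparsity-time low-rank approximation of Clarkson and Woodruff~\cite{CW13}?
\end{enumerate}
There is reason to expect that randomness is necessary. A deterministic algorithm that sees $\mA$ only through matrix--vector products needs $\min\{m,n\}$ of them, even for $k=1$: if fewer products all return zero, the input could be $\mathbf 0$ or a nonzero matrix of rank one. We show that an algorithm with access to the entries can nevertheless come within a factor $k^\gamma$ of the randomized running time, for fixed $\varepsilon$ and up to logarithms.

\subsection{Outline}
Subsections~\ref{sec:con} and~\ref{sec:over} state the results and explain the approach, and Section~\ref{sec:prior} compares them with earlier work. Section~\ref{sec:old} collects known tools and Section~\ref{sec:new} develops new ones. Section~\ref{sec:lra} computes a rank-$k$ approximation. Section~\ref{sec:cur} converts it to a CUR decomposition.

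\subsection{Summary of contributions}\label{sec:con}

\begin{theorem}[Restatement of Theorems~\ref{thm:lra} and~\ref{thm:cur}]\label{thm:main}
There is an absolute constant $a$ with the following property. For every $\gamma>0$ there are a constant $C_\gamma$ and a deterministic algorithm that solves the optimal CUR problem with
\[
O_\gamma\Big(\nnz(\mA)\,k^{\gamma}\,(\varepsilon^{-1}\log mn)^{a}+(m+n)\,(k\,\varepsilon^{-1}\log mn)^{C_\gamma}\Big)
\]
arithmetic operations. In particular, a $(1+\varepsilon)$-approximation of rank at most $k$ is found in factored form within this time.
\end{theorem}

The error is purely relative, and the time does not depend on $\FN{\mA}/\OPT$. If $\mA$ has rank at most $k$, the output equals $\mA$. The algorithm is uniform and relies on no hardness assumption.

The theorem falls short of a full derandomization of~\cite{BW14,CW13} in two respects. Its leading term contains $k^\gamma$ and a power of $\varepsilon^{-1}\log mn$, and the exponent $C_\gamma$ grows quickly as $\gamma\to0$. It is an asymptotic result, and we make no claim about practicality or numerical stability.

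Our second contribution is an exact algebraic primitive, Lemma~\ref{lem:thin}(c). Take $t$ large matrices $\mTh_1,\dots,\mTh_t$ and a thin matrix $\mY$. We compute all $t^2$ products $(\mTh_i\circ\mTh_{i'})\mY$, where $\circ$ is the entrywise product, in almost the time needed to read the $t$ matrices.

\subsection{Overview of techniques}\label{sec:over}
Let $\mB$ be a current approximation of rank $k$ and let $\mF=\mA-\mB$. To improve $\mB$ we must find the dominant right singular directions of $\mF$. This matrix is dense, and it may be smaller than $\mA$ by an arbitrary factor. Errors proportional to $\FN{\mA}$ are therefore useless, and we cannot approximate $\mA$ and $\mB$ separately. We rely on three primitives.
\begin{enumerate}
\item \textbf{Splitting.} Up to an error $\delta\FN{\mF}$, the residual is a combination of one sparse matrix and a few \emph{masked} copies of $\mB$, all of norm $O(\FN{\mF})$. To form a masked copy, we hash the columns into buckets and erase, in each row, the buckets that meet the support of $\mA$. The mask has size about $\nnz(\mA)$.
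\item \textbf{Dominant directions of a masked matrix.} These can be found greedily from the Gram matrices of small groups of rows. One Gram entry involves two masks and a weight attached to each bucket. An identity of Alman and Vassilevska Williams~\cite{AV26} reduces the work for all groups together to a small number of very long inner products. Rectangular matrix multiplication then evaluates these for all pairs of rows at once.
\item \textbf{Dominant directions of a sparse matrix.} We sketch different rows with different seeds from a small explicit family. For every subspace that can matter, most seeds work for all sparse rows simultaneously.
\end{enumerate}
Algorithm~\ref{alg:proto} shows how they fit together.

\begin{algorithm}[ht]
\caption{A proto-algorithm for deterministic optimal CUR}\label{alg:proto}
\begin{enumerate}
\item Find $\mB$ of rank at most $k$ with $\FN{\mA-\mB}\le(mn)^{O(1)}\OPT$ (Primitive 1).
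\item Repeat $O(\log mn)$ times: split $\mA-\mB$, find the dominant directions of each part, and refit $\mB$ in the enlarged subspace (Primitives 1--3).
\item Move $\mB$ into the span of $O(k/\varepsilon)$ columns of $\mA$, and then into the span of $O(k/\varepsilon)$ rows (Primitive 1).
\end{enumerate}
\end{algorithm}

\section{Related work}\label{sec:prior}
Table~\ref{tab} lists the closest relative-error algorithms. Those that run in input-sparsity time~\cite{CW13,BW14,CMM17} use random projections or random sampling. Frequent Directions~\cite{GLPW16} is deterministic but does not exploit sparsity, and its sparse variant~\cite{GLP16} is randomized. Feldman, Volkov and Rus~\cite{FVR16} built deterministic coresets for sparse matrices by running the Frank--Wolfe method on outer products of rows. With merge-and-reduce, this approach costs a polynomial in $k$ per nonzero entry. Our Lemma~\ref{lem:halve} is a form of their idea, and much of our work goes into supplying its inner products faster.

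\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}\hline
Reference & Deterministic & Optimal CUR & Leading term of the time\\ \hline
\cite{CW13} & no & no & $\nnz(\mA)$\\ \hline
\cite{BW14} & no & yes & $\nnz(\mA)\log n$\\ \hline
\cite{GLPW16} & yes & no & $mnk/\varepsilon$\\ \hline
\cite{BW14} & yes & yes & $mn^3k/\varepsilon$\\ \hline
Theorem~\ref{thm:main} & yes & yes & $\nnz(\mA)\,k^\gamma(\varepsilon^{-1}\log mn)^{O(1)}$\\ \hline
\end{tabular}
\caption{Algorithms with error $(1+\varepsilon)\OPT^2$. Terms $(m+n)\poly(k,\varepsilon^{-1},\log mn)$ are omitted.}\label{tab}
\end{table}

Bhattacharjee et al.~\cite{BDMRSW24} identify the gap between randomized and deterministic linear algebra as a central open question. They use expanders to approximate the singular values of matrices with bounded entries, to additive error. Deterministic methods that select exactly $k$ rows and columns are surveyed in~\cite{EKN26}. Their approximation ratios grow with $k$.

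Alman and Vassilevska Williams~\cite{AV26}, building on Sch\"onhage~\cite{Sch81} and Coppersmith~\cite{Cop82}, showed that a sparse set of entries of a thin matrix product can be computed polynomially faster than the whole product. Lemma~\ref{lem:av} is their construction, with parameters chosen to make the saving an arbitrarily large power. Alman, Nogler and Vassilevska Williams~\cite{ANV26} transpose such constructions to multiply sparse matrices by thin ones, as we do in Lemma~\ref{lem:thin}(b). They also combine them with rectangular multiplication, in order to enlarge the inner dimension. We combine the same two ingredients differently, to handle entrywise products. Finally, Section~\ref{sec:cur} follows~\cite{BDM14,BW14} in choosing $O(k)$ columns by spectral sparsification, then $O(k/\varepsilon)$ more from the residual, and then the rows.

\section{Tools from existing literature}\label{sec:old}

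\subsection{Notation and cost model}
As in~\cite{BW14}, we count arithmetic operations and comparisons on real numbers, and charge $O(Nd^2)$ for the SVD of a dense $N\times d$ matrix. We never round real data or pack several values into one number. Sparse matrices are stored as lists and low-rank matrices in factored form.

Fix $0<\gamma<1$ and put
\[
\lambda=\varepsilon^{-1}\log_2(mn),\qquad K=K_0\,k\lceil\lambda\rceil ,
\]
where $K_0$ is a sufficiently large integer depending on $\gamma$. We write $\poly(K)$ for a power of $K$ whose exponent may depend on $\gamma$. We write $\tau$ for any factor $K^{O(\gamma)}\lambda^{O(1)}$. Constants written as $O(\cdot)$ in exponents, in error bounds and in $c,r$ are absolute. Constant factors in running times may depend on $\gamma$. A procedure is \emph{fast on $\mX$} if it takes time
\[
O\big(\tau\cdot\nnz(\mX)+(m+n)\poly(K)\big).
\]
It suffices to give an algorithm that is fast on $\mA$, since we can then divide $\gamma$ by an absolute constant. Throughout, $\delta$ denotes a number with $\lambda^{-O(1)}\le\delta\le1/10$.

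Let $\KN{\mX}=\FN{\mX_k}$. This is a norm, equal to the maximum of $\FN{\mX\mD}$ over matrices $\mD$ with $k$ columns and $\|\mD\|_2\le1$. It is at most $\FN{\mX}$ and at most $\sqrt k\|\mX\|_2$. A subspace with orthogonal projector $\mP$ is said to \emph{$\eta$-deflate} $\mX$ if
\[
\KN{\mX(\mI-\mP)}\le\eta\FN{\mX}.
\]
Every larger subspace then does so too.

\subsection{Subset selection}
The first lemma is a version of the sparsification theorem of~\cite{BSS12}.

\begin{lemma}[Lemma 3.6 in~\cite{BDM14}]\label{lem:bss}
Let $\mV\in\R^{N\times d}$ have orthonormal columns and let $a_1,\dots,a_N\ge0$. In $O(Nd^3)$ deterministic time one can find a matrix $\mS$ with at most $4d$ columns, each a multiple of a coordinate vector, such that $\sigma_d(\mV\T\mS)\ge1/2$ and $\sum_ja_j\|\mS_{j,:}\|^2\le\sum_ja_j$.
\end{lemma}

The second is the greedy form of Maurey's lemma; see~\cite{Cla10}.

\begin{lemma}\label{lem:greedy}
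Let $y_1,\dots,y_N$ lie in a Euclidean space and let $\sigma=\sum_j\|y_j\|$. In $t$ greedy steps one finds weights $\omega_j\ge0$, at most $t$ of them nonzero, with
\[
\sum_j\omega_j\|y_j\|=\sigma,\qquad\Big\|\sum_j(\omega_j-1)y_j\Big\|\le2\sigma/\sqrt t .
\]
Each step needs the inner products of the $y_j$ with one linear combination of them.
\end{lemma}
\begin{proof}
Discard zero vectors. The point $\mu=\sum_jy_j/\sigma$ is a convex combination of the unit vectors $u_j=y_j/\|y_j\|$. Start from $z=0$. In each step choose $j$ with $\langle z,u_j-\mu\rangle\le0$, add $u_j-\mu$ to $z$, and add $\sigma/(t\|y_j\|)$ to $\omega_j$. Each step raises $\|z\|^2$ by at most $4$, and the final error is $\sigma z/t$.
\end{proof}

Repeated halving gives a merge-and-reduce procedure in the style of~\cite{FVR16}.

\begin{lemma}\label{lem:halve}
Let $\mX$ have $N$ rows and let $0<\eta<1$. For a suitable even $t=O(k^2\eta^{-4}\log^22N)$, one can find fewer than $t$ rows whose span $\eta$-deflates $\mX$, in $O(\log2N)$ rounds. Each round cuts the surviving rows into consecutive groups of $t$ and a remainder. It uses only the Gram matrices of the groups and $t^{O(1)}$ further operations per group.
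\end{lemma}
\begin{proof}
Give every row $x_i$ the weight $\omega_i=1$. In each group, apply Lemma~\ref{lem:greedy} with $t/2$ steps to the matrices $\omega_ix_ix_i\T$, update the weights, and drop the rows of weight zero. The required inner products are $\omega_i\omega_j\langle x_i,x_j\rangle^2$. A round preserves the trace of $\sum_i\omega_ix_ix_i\T$ and changes this matrix by $O(t^{-1/2})\FN{\mX}^2$ in Frobenius norm. While $t$ or more rows survive, it removes at least a quarter of them. At the end, every unit vector $z$ orthogonal to the survivors has $\|\mX z\|^2=O(t^{-1/2}\log2N)\FN{\mX}^2\le\eta^2\FN{\mX}^2/k$.
\end{proof}

\subsection{Fast matrix products}
Lotti and Romani~\cite{LR83} proved that the rectangular multiplication exponent satisfies $\omega(1,s,1)-s\to1$ as $s\to\infty$. A recent bound is $\omega(1,s,1)\le s+1+1/(4s)$ for $s\ge1/2$~\cite{Uzn26}. Cutting the long dimension into pieces of length $t^s$ gives the following.

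\begin{lemma}[\cite{LR83}]\label{lem:gram}
For every $\alpha>0$ there is $C\ge2$ such that a $t\times N$ matrix can be multiplied by an $N\times t$ matrix in $O(Nt^{1+\alpha}+t^{C})$ operations.
\end{lemma}

We include a proof of the next lemma because we need it outside the parameter range stated in~\cite{AV26}.

\begin{lemma}[after~\cite{AV26}]\label{lem:av}
Fix $\alpha,c_0>0$. For all large $D$, one can construct the following in time polynomial in $D$:
\begin{itemize}
\item integers $N_1,N_2$, and linear forms $\Phi_w$ on $\R^{N_1\times D}$ and $\Psi_w$ on $\R^{N_2\times D}$ indexed by a set of words $w$;
\item a family $\mathcal B$ of nonempty sets of words, called boxes, with $\sum_{\beta\in\mathcal B}|\beta|\le N_1N_2/D^{c_0}$;
\item for each position $x\in[N_1]\times[N_2]$, a set $\mathcal W_x$ of words and a set $\mathcal B_x\subseteq\mathcal B$, with $|\mathcal W_x|+|\mathcal B_x|\le D^\alpha$.
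\end{itemize}
For all $\mX\in\R^{N_1\times D}$ and $\mY\in\R^{N_2\times D}$ they satisfy
\begin{equation}\label{eq:av}
(\mX\mY\T)_x=\sum_{w\in\mathcal W_x}\Phi_w(\mX)\Psi_w(\mY)+\sum_{\beta\in\mathcal B_x}\sum_{w\in\beta}\Phi_w(\mX)\Psi_w(\mY).
\end{equation}
\end{lemma}
\begin{proof}
Let $(f,p),(g,q)\in\R^3\oplus\R^{2\times2}$, and call the two summands outer and inner. Extend $p$ to a $3\times3$ matrix whose third column and all column sums vanish. Extend $q$ to one whose third row and all row sums vanish. On the alphabet $\Sigma=[3]^2\cup\{*\}$ define
\[
\phi_{ij}=f_i+p_{ij},\quad\psi_{ij}=g_j+q_{ij},\quad\phi_*=-\textstyle\sum_if_i,\quad\psi_*=\sum_jg_j .
\]
Expanding gives Sch\"onhage's identity $\sum_{s\in\Sigma}\phi_s\psi_s=\langle p,q\rangle$.

Let $a=\lceil\log_4D\rceil$, pad the inner dimension to $4^a$, and let $\ell=\Lambda a$ for a large integer constant $\Lambda$. Index the rows of $\mX$ by pairs $(J,i)$, where $J\subseteq[\ell]$, $|J|=a$ and $i\in[3]^{\ell-a}$. Index the rows of $\mY$ by $j\in[3]^{\ell-a}$, and the columns of both by $v\in[4]^a$. Thus $N_1N_2=\binom\ell a9^{\ell-a}$. Let $e(J,i,v)$ be the basis tensor of $(\R^3\oplus\R^4)^{\otimes\ell}$ with inner indices $v$ on $J$ and outer indices $i$ elsewhere. For $w\in\Sigma^\ell$ put
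\[
\Phi_w(\mX)=\Big(\bigotimes_{s}\phi_{w_s}\Big)\sum_{J,i,v}\mX_{(J,i),v}\,e(J,i,v),\qquad
\Psi_w(\mY)=\Big(\bigotimes_{s}\psi_{w_s}\Big)\sum_{J,j,v}\mY_{j,v}\,e(J,j,v).
\]

The \emph{cube} of $x=(J,i,j)$ consists of the words that are arbitrary on $J$ and spell the pairs $(i_1,j_1),(i_2,j_2),\dots$ outside $J$. Sum $\Phi_w\Psi_w$ over this cube, and consider the contribution of two basis tensors $e(J',i',v')$ and $e(J'',j',v'')$. Sch\"onhage's identity applies at each coordinate of $J$, so the contribution vanishes unless $J'=J''=J$ and $v'=v''$. The other coordinates are then outer, and force $i'=i$ and $j'=j$. Hence the sum is $(\mX\mY\T)_x$.

Let $u=\lceil\theta a\rceil$ for a small constant $\theta$. Let $\mathcal W_x$ contain the words of the cube with fewer than $u$ non-stars in $J$. In every other word of the cube, replace the coordinates of $J$ that follow the $u$-th non-star in $J$ by wildcards. The words matching the resulting pattern form a box, and these boxes $\mathcal B_x$ partition the rest of the cube. This proves~\eqref{eq:av}. For small $\theta$,
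\[
|\mathcal W_x|+|\mathcal B_x|=\sum_{s\le u}\binom as9^s\le(9e/\theta)^{\theta a+1}\le D^\alpha .
\]

A pattern has exactly $a-u$ coordinates that are stars or wildcards, and its stars precede its wildcards. Over all $x$ there are therefore at most $(a+1)\binom\ell{a-u}9^{\ell-a+u}$ distinct boxes, each of size at most $10^a$. So
\[
\frac{\sum_\beta|\beta|}{N_1N_2}\le(a+1)\,10^a\Big(\frac9{\Lambda-1}\Big)^{u}\le D^{-c_0}
\]
once $\Lambda$ is large in terms of $\theta$ and $c_0$. All objects have size $2^{O(\ell)}$, which is polynomial in $D$.
\end{proof}

\section{New tools}\label{sec:new}

\subsection{Thin products of entrywise products}

\begin{lemma}\label{lem:thin}
Let $D,t\le\poly(K)$, let $\mY\in\R^{N\times D}$, and let $c_1$ be any constant. Apart from an additive $(M+N)\poly(K)$, one can compute exactly:
\begin{enumerate}
\item[(a)] $\mX\mY\T$, for $\mX\in\R^{M\times D}$, in time $O(K^\gamma MN)$;
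\item[(b)] $\mE\mY$, for $\mE\in\R^{M\times N}$, in time $O(K^\gamma\nnz(\mE)+MN/K^{c_1})$;
\item[(c)] all $t^2$ matrices $(\mTh_i\circ\mTh_{i'})\mY$, for $\mTh_1,\dots,\mTh_t\in\R^{M\times N}$, in total time $O(K^\gamma\,tMN)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By padding, assume $D=K^e\ge t$ for a constant integer $e\ge1$. Put $\alpha=\gamma/(2e)$, take $C$ from Lemma~\ref{lem:gram}, and apply Lemma~\ref{lem:av} with $c_0=\max\{c_1,C\}$. Cut $[M]$ into intervals $I$ of length $N_1$ and $[N]$ into intervals $J$ of length $N_2$, padding with zeros. Precompute all values $\Psi_w(\mY_J)$. Let $R$ denote a bound of the form $MN/D^{c_0}+(M+N)\poly(K)$. The total size of the boxes, summed over all tiles $I\times J$, is $O(R)$.

(a) Compute all $\Phi_w(\mX_I)$, and then the sum over each box in each tile, in time $O(R)$. By~\eqref{eq:av}, each entry now costs $O(D^\alpha)$.

(b) Write $\mE_{I,J,x}$ for the entry at position $x$ of the tile $I\times J$. Define two kinds of \emph{summaries} of $\mE$:
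\[
P(I,x,w)=\sum_J\Psi_w(\mY_J)\,\mE_{I,J,x}\quad(w\in\mathcal W_x),\qquad
S(I,J,\beta)=\sum_{x:\,\beta\in\mathcal B_x}\mE_{I,J,x}.
\]
For every $\mX\in\R^{N_1\times D}$ we have $\langle(\mE\mY)_I,\mX\rangle=\sum_{J,x}\mE_{I,J,x}(\mX\mY_J\T)_x$. Substitute~\eqref{eq:av} and identify $\Phi_w$ with its matrix of coefficients. This gives
\begin{equation}\label{eq:recover}
(\mE\mY)_I=\sum_w\Big(\sum_{x:\,w\in\mathcal W_x}P(I,x,w)+\sum_J\Psi_w(\mY_J)\sum_{\beta\ni w}S(I,J,\beta)\Big)\Phi_w .
\end{equation}
There are $O(R)$ summaries, and each entry of $\mE$ occurs in at most $D^\alpha$ of them. Given their values, \eqref{eq:recover} yields $\mE\mY$ in time $O(R)$. This proves (b).

(c) Each summary has the form $\sum_{y\in\mathcal L}a_y\mE_y$, where the list $\mathcal L$ of positions and the coefficients $a_y$ do not depend on $\mE$. Its values on the $t^2$ matrices $\mTh_i\circ\mTh_{i'}$ are
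\[
\sum_{y\in\mathcal L}\big(a_y(\mTh_i)_y\big)\,(\mTh_{i'})_y .
\]
These are the entries of one product of a $t\times|\mathcal L|$ matrix and an $|\mathcal L|\times t$ matrix. Omitting padded positions, the lists have total length at most $D^\alpha MN$. By Lemma~\ref{lem:gram}, all summaries of all $t^2$ matrices cost $O(D^\alpha MNt^{1+\alpha}+Rt^C)$. Applying~\eqref{eq:recover} to each pair costs another $O(Rt^2)$. Finally, $(Dt)^\alpha\le K^\gamma$ and $t^C\le D^{c_0}$.
\end{proof}

\subsection{Deflating a masked matrix}

\begin{definition}
Let $\mL_{ij}=\langle z_i,w_j\rangle$, where $z_i,w_j\in\R^d$ and $d\le\poly(K)$. Take a set $I$ of rows, a map $h:[n]\to[N]$ with $N\le n\poly(K)$, and an array $\theta\in\{0,1\}^{I\times[N]}$. The corresponding \emph{masked copy} of $\mL$ is the matrix with entries $\mM_{ij}=\theta_{i,h(j)}\mL_{ij}$ for $i\in I$, and with zero rows elsewhere. Its \emph{size} is $|I|N$.
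\end{definition}

\begin{lemma}\label{lem:masked}
Let $\mM$ be a masked copy of size $S$. Each of the following can be computed in time $O(\tau S+(m+n)\poly(K))$:
\begin{enumerate}
\item[(a)] $\mM\mV$, for any $\mV$ with $\poly(K)$ columns;
\item[(b)] the Gram matrices of any disjoint groups of $t\le\poly(K)$ rows, and in particular all row norms;
\item[(c)] a subspace of dimension $\poly(K)$ that $\eta$-deflates $\mM$, for any $\eta\ge1/\poly(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Row $i$ of $\mM\mV$ is $z_i\T\sum_x\theta_{ix}\big(\sum_{h(j)=x}w_j\mV_{j,:}\big)$. Precompute the inner sums and apply Lemma~\ref{lem:thin}(b) to $\theta$.

(b) Let $\mG_x=\sum_{h(j)=x}w_jw_j\T$. The inner product of rows $i,i'\in I$ is
\[
z_i\T\Big(\sum_x\theta_{ix}\theta_{i'x}\mG_x\Big)z_{i'} .
\]
Let row $x$ of $\mY$ list the entries of $\mG_x$. For $s\in[t]$, let $\mTh_s$ have one row per group, namely the row of $\theta$ of the group's $s$-th member. The matrices in parentheses are then the rows of the products $(\mTh_s\circ\mTh_{s'})\mY$. There are at most $|I|/t$ groups, so Lemma~\ref{lem:thin}(c) gives the bound.

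(c) Run Lemma~\ref{lem:halve}, using (b) in each round.
\end{proof}

\subsection{Splitting a residual}

\begin{lemma}\label{lem:split}
Let $\mA'$ be a submatrix of $\mA$, let $\mL$ be given by factors of width $\poly(K)$, and let $\mF=\mA'-\mL$. A procedure that is fast on $\mA'$ computes an integer $H\le\lambda^{O(1)}$, a matrix $\mE$ supported on the support of $\mA'$, and $O(H\log n)$ masked copies $\mM_\nu$ of $\mL$, of total size $O(\tau(\nnz(\mA')+m))$, such that
\[
\widetilde\mF=\mE-\frac1H\sum_\nu\mM_\nu\quad\text{satisfies}\quad\FN{\mF-\widetilde\mF}\le\delta\FN{\mF}.
\]
Moreover $\FN{\mE}\le2\FN{\mF}$ and $\FN{\mM_\nu}\le\FN{\mF}$. The procedure also returns numbers $\varphi_i\ge0$ with
\[
\varphi_i\le10n\|\mF_{i,:}\|^2,\qquad\tfrac12\FN{\mF}^2\le\sum_i\varphi_i\le2\FN{\mF}^2 .
\]
We call it $\mathit{Split}(\mA',\mL,\delta)$.
\end{lemma}
\begin{proof}
Divide the rows into $O(\log n)$ classes by rounding their numbers of nonzeros up to a power of two. The squared norms add over classes, so we treat one class. It has $m'$ rows, with supports $T_i$ of size at most $s$, where $m's\le2\nnz(\mA')+m$. Note that $\mL_{ij}=-\mF_{ij}$ for $j\notin T_i$.

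\emph{Hash functions.} Write column indices as strings of $\ell=\lceil\log_2n\rceil$ bits. Put $\zeta=\delta^2/36$, and let $\Gamma$ be the smallest vector space over $\mathbb F_2$ with $|\Gamma|\ge3\ell s/\zeta$. Elements $r_1,\dots,r_\ell\in\Gamma$ define
\[
h_a(j)=j_1r_1+\dots+j_ar_a,\qquad h=h_\ell .
\]
A position $(i,j)$ with $j\notin T_i$ is \emph{covered} if $h(j)\in h(T_i)$. A position with $j\in T_i$ is \emph{isolated} if, for all $a$ and all $j'\in T_i$, the equality $h_a(j')=h_a(j)$ holds only when $j$ and $j'$ share their first $a$ bits.

\emph{Choosing one function.} Suppose that the nonzero positions of $\mA'$ carry weights with total $\Omega$. We choose $r_1,\dots,r_\ell$ in turn. At step $a$, the columns fall into \emph{cells} according to the pair $(h_{a-1}(j),j_a)$. The choice $r_a=r$ merges the cell $(x,0)$ with its \emph{partner} $(x+r,1)$. A cell is \emph{occupied} in row $i$ if it meets $T_i$. Define two costs:
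\begin{itemize}
\item $\mathrm{loss}_a(r)$ is the sum of $\mL_{ij}^2$ over positions whose cell is unoccupied and has an occupied partner;
\item $\mathrm{fail}_a(r)$ is the weight of the nonzero positions whose cell has an occupied partner.
\end{itemize}
For uniform $r$, a given cell has an occupied partner in a given row with probability at most $s/|\Gamma|$. By Markov's inequality some $r$ has both costs at most three times their averages, and we choose it. Then
\begin{equation}\label{eq:loss}
\sum_a\mathrm{loss}_a(r_a)\le\zeta\FN{\mF}^2,\qquad\sum_a\mathrm{fail}_a(r_a)\le\zeta\,\Omega .
\end{equation}
To compute the costs, note that the sum of $\mL_{ij}^2$ over a cell equals $\langle z_i^{\otimes2},\sum_jw_j^{\otimes2}\rangle$. Lemma~\ref{lem:thin}(a) gives these sums for all rows and cells. Each row then contributes a constant number of convolutions over $\Gamma$, which the Walsh--Hadamard transform evaluates for all $r$ in time $O(|\Gamma|\log|\Gamma|)$. Thus the choice of $h$ is fast.

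The costs have two consequences. First, a nonzero position that is not isolated is counted in $\mathrm{fail}_a$ at the first step $a$ that violates the definition. Such positions therefore have weight at most $\zeta\Omega$.

Second, let $j\notin T_i\ne\emptyset$, and fix $j^*\in T_i$ with the longest common prefix with $j$, say of length $a-1$. Suppose that $(i,j^*)$ is isolated. Then the cell of $j$ at step $a$ is unoccupied, because any element of $T_i$ in it would share $a$ bits with $j$. If $(i,j)$ is also covered, take the first $a'\ge a$ with $h_{a'}(j)\in h_{a'}(T_i)$. At that step the cell of $j$ is unoccupied and its partner is occupied. So $(i,j)$ is counted in $\mathrm{loss}_{a'}$.

\emph{Choosing $H$ functions.} Let $H=\lceil\zeta^{-1}\log_2(mn)\rceil$. Start with unit weights, choose $H$ functions in succession, and after each one double the weights of the positions that it does not isolate. The final total weight is at most $mn(1+\zeta)^H\le2^{3\zeta H}$. Hence each nonzero position is isolated by all but $3\zeta H$ of the functions. Let $\mathrm{cov}(h)$ be the sum of $\mF_{ij}^2$ over the positions covered by $h$. Separating the cases in which $(i,j^*)$ is and is not isolated, we get from~\eqref{eq:loss}
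\begin{equation}\label{eq:cov}
\frac1H\sum_h\mathrm{cov}(h)\le\zeta\FN{\mF}^2+3\zeta\FN{\mF}^2=4\zeta\FN{\mF}^2 .
\end{equation}

\emph{Entries outside the support.} For each $h$ form the masked copy $\mM_h$ with $\theta_{ix}=1$ exactly when $x\notin h(T_i)$. It vanishes on the support and on covered positions, and equals $-\mF$ elsewhere. By convexity and~\eqref{eq:cov}, the squared error of $-H^{-1}\sum_h\mM_h$ outside the support is at most $4\zeta\FN{\mF}^2$.

\emph{Entries on the support.} If $h$ isolates $(i,j)$, estimate $\xi=\mL_{ij}$ by
\[
\hat\xi=\sum_{h(j')=h(j)}\mL_{ij'}^3\Big/\sum_{h(j')=h(j)}\mL_{ij'}^2 ,
\]
with $0/0=0$. Lemma~\ref{lem:thin}(a), applied to tensor squares and cubes, gives all these sums. The other positions in the bucket are covered. Let $y\ge0$ be the Euclidean norm of their entries. Their cubes sum to at most $y^3$ in absolute value, so $\hat\xi=\xi$ if $y=0$, and otherwise
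\[
|\hat\xi-\xi|\le\frac{y^3+|\xi|y^2}{\xi^2+y^2}\le2y .
\]
Let $\mE_{ij}$ be $\mA'_{ij}$ minus the average of $\hat\xi$ over the isolating functions, of which there are at least $H/2$. Isolated positions in a row lie in different buckets. The squared error on the support is therefore at most $(8/H)\sum_h\mathrm{cov}(h)\le32\zeta\FN{\mF}^2$. The two errors sum to at most $\delta^2\FN{\mF}^2$, and $\FN{\mE}\le2\FN{\mF}$ follows.

Finally, let $\varphi_i=\|\mE_{i,:}\|^2+H^{-1}\sum_h\|(\mM_h)_{i,:}\|^2$, computed with Lemma~\ref{lem:masked}(b). Since $y\le\|\mF_{i,:}\|$, we have $|\mE_{ij}|\le3\|\mF_{i,:}\|$ and so $\varphi_i\le10n\|\mF_{i,:}\|^2$. The sum $\sum_i\varphi_i$ differs from $\FN{\mF}^2$ by at most $(2\delta+\delta^2+4\zeta)\FN{\mF}^2$.
\end{proof}

\begin{corollary}\label{cor:prod}
In the setting of Lemma~\ref{lem:split}, let $\mV$ have $\poly(K)$ columns and let $\eta\ge1/\poly(K)$. A procedure that is fast on $\mA'$ finds $\mG$ with $\FN{\mG-\widetilde\mF\mV}\le\eta\FN{\mF}\FN{\mV}$.
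\end{corollary}
\begin{proof}
The products $\mM_\nu\mV$ are exact by Lemma~\ref{lem:masked}(a). For $\mE\mV$, consider a class of $m'$ rows with at most $s$ nonzeros each. Keep the $\lceil4s/\eta^2\rceil$ longest rows of $\mV$. Every other row has squared norm at most $\eta^2\FN{\mV}^2/(4s)$, so dropping them changes row $i$ of the product by at most $\eta\|\mE_{i,:}\|\FN{\mV}/2$. Compute the remaining product by Lemma~\ref{lem:thin}(b) with $K^{c_1}\ge\eta^{-2}$. Its term $MN/K^{c_1}$ is $O(m's)$.
\end{proof}

\subsection{Deflating a sparse matrix}
We use CountSketch matrices~\cite{CCF02} drawn from a small family. Set $q=\lceil1/\gamma\rceil$ and, in this subsection, $H=\lceil q/\delta^2\rceil$. Let $\kappa$ and $Q$ be the least powers of two with $\kappa\ge k/\delta^4$ and $Q\ge K^\gamma$. Let $n_0=Q^\rho$, where the integer $\rho$ depends only on $\gamma$ and is so large that $n_0$ exceeds each quantity of the form $K^{O(q)}$ below. We choose $K_0$ after $\rho$, so that $\rho^{2\rho}\le Q$.

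A \emph{level} is a number $s_0\in\{n_0/\kappa,2n_0/\kappa,4n_0/\kappa,\dots,n_0\}$. There are at most $K$ levels. To each level we attach the least power $s_1=Q^b$ with
\[
s_1\ge s_0\,QH\kappa^{1/q}/\delta^2 .
\]
Then $s_1=O(\tau s_0)$, $n_0/s_1\le\kappa$, $s_1/n_0\le K^{O(1)}$ and $b\le2\rho$.

A \emph{seed} specifies a pair $(f_l(u),\sigma_l(u))\in\mathbb F_Q^{2\rho}\times\{\pm1\}$ for each $(l,u)\in[H]\times[n_0]$. Put $r_0=8(3q+1)$. Polynomials of constant degree over a binary field give an explicit set of $m_0=\poly(K)$ seeds under which these pairs are uniform and $3qr_0$-wise independent.

Identify each $u\in[n_0]$ with a distinct polynomial $\pi_u$ over $\mathbb F_Q$ of degree at most $\rho$ and with zero constant term. Given a seed, a level, an index $l$ and a \emph{shift} $x\in\mathbb F_Q^b$, define
\[
h_l(u)=\big(f_l(u)_1+\pi_u(x_1),\ \dots,\ f_l(u)_b+\pi_u(x_b)\big).
\]
Let $\mS_l\in\R^{s_1\times n_0}$ have the entry $\sigma_l(u)$ at $(h_l(u),u)$ and zeros elsewhere. For $T\subseteq[n_0]$, let $T_l$ be the set of elements of $T$ that collide under $h_l$ with no other element of $T$. The shifts will be adapted to the data, so a good seed must work for all of them.

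\begin{lemma}\label{lem:seed}
Let the entries of $\mV\in\R^{n_0\times k}$ be at most $\sqrt{\kappa p}$ in absolute value. All but a $1/n_0$ fraction of the seeds are \emph{good}, in the following sense. Take any level $s_0$, any shifts for $l=1,\dots,H$, any set $T$ with $|T|\le s_0$, and any unit vector $z$. Put $v=\mV z$ and $\beta^2=\|v\|^2+n_0p$. Then
\[
\|\mS_lv\|\le\beta\ \text{ for all }l,\qquad
\Big\|\frac1H\sum_l(\mS_l\T\mS_lv-v)\big|_{T_l}\Big\|\le3\delta\beta .
\]
\end{lemma}
\begin{proof}
Let $y_l=\mS_l\T\mS_lv-v$, so that $y_l(u)=\sigma_l(u)\sum\sigma_l(u')v_{u'}$, summed over the $u'\ne u$ that collide with $u$. We first show that most seeds satisfy
\begin{equation}\label{eq:cert}
\|\mS_lv\|^2\le\beta^2,\qquad\sum_u\prod_{l\in\mathcal L}y_l(u)^2\le n_0(\beta^2/s_1)^q
\end{equation}
for all levels, shifts, unit vectors $z$, indices $l$, and sets $\mathcal L\subseteq[H]$ of size $q$.

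Fix the level, the indices and their shifts. Over a uniform seed, the first left side has mean $\|v\|^2$ and the second has mean at most $n_0(\|v\|^2/s_1)^q$. They are forms in $z$ of degree $2e$, with $e=1$ and $e=q$. Expand each over ordered tuples of coordinates of $z$, and let $\xi$ be one coefficient. It is a sum of terms that each involve at most $3q$ of the random pairs. Its $r_0$-th central moment is thus the same as under full independence, which we now assume.

Let $\Lambda$ be the size of the largest bucket of the hash functions involved. By the Chernoff bound, each fixed moment norm of $\Lambda$ is $O_\gamma(\kappa+\log n_0)$. Redrawing one pair affects only two buckets, and changes $\xi$ by at most $4(\Lambda+1)^{2q+1}(\kappa p)^e$. Burkholder's inequality~\cite{Bur66} implies $\|\sum_id_i\|_{L^r}\le C_r(\sum_i\|d_i\|_{L^r}^2)^{1/2}$ for martingale differences $d_i$ and $r\ge2$. Exposing the at most $qn_0$ relevant pairs one at a time gives
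\[
\|\xi-\mathbb E\xi\|_{L^{r_0}}=O_\gamma\big(\sqrt{n_0}\,(\kappa+\log n_0)^{2q+1}\big)(\kappa p)^e\le n_0^{5/8}(\kappa p)^e .
\]
Hence $|\xi-\mathbb E\xi|\le n_0^{3/4}(\kappa p)^e$, except with probability $n_0^{-r_0/8}=n_0^{-3q-1}$. Over all choices there are at most $2K(Hn_0^2k^2)^q\le n_0^{3q}$ coefficients. For all but a $1/n_0$ fraction of the seeds, each form is therefore within $n_0^{3/4}(k\kappa p)^e$ of its mean on the whole unit sphere. Since $n_0$ is large, this is at most $n_0p$ for the first form and at most $n_0(n_0p/s_1)^q$ for the second. This proves~\eqref{eq:cert}.

Now let $\mu(u)$ be the $q$-th largest of $|y_1(u)|,\dots,|y_H(u)|$. For $u\in T$,
\begin{equation}\label{eq:two}
\frac1H\sum_{l:\,u\in T_l}|y_l(u)|\le\mu(u)+\frac{\sqrt q}H\Big(\sum_{l:\,u\in T_l}y_l(u)^2\Big)^{1/2}.
\end{equation}
The elements of $T_l$ lie in different buckets, so $\|y_l|_{T_l}\|\le\|\mS_lv\|+\|v\|\le2\beta$. The last term of~\eqref{eq:two} thus has Euclidean norm at most $2\beta\sqrt{q/H}\le2\delta\beta$ on $T$. For the other term, $\mu(u)^{2q}\le\sum_{\mathcal L}\prod_{l\in\mathcal L}y_l(u)^2$. H\"older's inequality and~\eqref{eq:cert} give
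\[
\sum_{u\in T}\mu(u)^2\le s_0^{1-1/q}(H^qn_0)^{1/q}\,\frac{\beta^2}{s_1}\le H\kappa^{1/q}\,\frac{s_0}{s_1}\,\beta^2\le\delta^2\beta^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
Given $\mE\in\R^{m\times n}$, a procedure that is fast on $\mE$ finds a subspace of dimension $\poly(K)$ that $\delta$-deflates $\mE$.
\end{lemma}
\begin{proof}
Put $\mX=\mE\T$. We build a subspace $\mathcal U$ whose projector satisfies $\KN{(\mI-\mP)\mX}=O(\delta)\FN{\mX}$; rescaling $\delta$ then gives the lemma. The square of $\KN\cdot$ is subadditive over blocks of rows, so we may treat each dyadic sparsity class of nonzero rows separately. Assume that $\mX$ has $m'$ rows with at most $s$ nonzeros each, that $m's\le2\nnz(\mX)$, and that $\FN{\mX}=1$.

\emph{Preparation.} Order the columns by their squared norms $p_1\ge p_2\ge\cdots$. Put into $\mathcal U$ the first $n_0$ columns and the coordinate vectors of the $m_0$ longest rows. We may now set those columns and rows to zero without changing $(\mI-\mP)\mX$. Deal the other rows cyclically to the $m_0$ seeds, in order of decreasing original norm. The rows dealt to seed $a$ form a matrix $\mX_a$ with $\FN{\mX_a}^2\le1/m_0$.

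Cut the remaining columns into consecutive \emph{panels} of width $n_0$, padding the last with zeros. Keep only the first $\lceil s\kappa/n_0\rceil$ panels. Discarded columns have $p_j\le1/(s\kappa)$. If $\bar p_g$ is the largest $p_j$ in panel $g$, comparison with the preceding $n_0$ columns gives $\sum_gn_0\bar p_g\le1$.

A \emph{piece} is a nonzero restriction of a row to a kept panel. Its level is the least level that bounds the size of its support. The levels of all pieces sum to at most $4\nnz(\mX)+m'n_0$.

\emph{Shifts.} Fix a seed, a panel, a level and an index $l$, and consider the corresponding pieces $y$ with supports $T$. Choose the shift one coordinate at a time, trying all $Q$ values, so as to minimize
\[
\sum_y\sum_{u\in T}y_u^2\cdot\#\{u'\in T\setminus\{u\}:\ h_l(u')\text{ and }h_l(u)\text{ agree in the coordinates fixed so far}\}.
\]
The polynomial $\pi_u-\pi_{u'}$ is not constant, so it takes any value at most $\rho$ times. Each step therefore multiplies this potential by at most $\rho/Q$. Since $s_0\rho^b/s_1\le\delta^2$, the final shift satisfies
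\begin{equation}\label{eq:drop}
\sum_y\|y-y|_{T_l}\|^2\le\delta^2\sum_y\|y\|^2 .
\end{equation}

\emph{The sketch.} Form a matrix $\mY_a$ with one row for each row of $\mX_a$, and one \emph{slab} of $s_1$ columns for each triple (panel, level, $l$). A piece $y$ contributes $\mS_l(y|_{T_l})$ to the $H$ slabs of its panel and level, and all other entries are zero. Then $\FN{\mY_a}^2\le H\FN{\mX_a}^2$. Apply Lemma~\ref{lem:halve} to $\mY_a\T$ with $\eta=\delta/K$, so that $t=K^{O(1)}$. Add the surviving columns of $\mY_a$, extended by zeros, to $\mathcal U$. The dimension of $\mathcal U$ is $\poly(K)$.

\emph{Time.} Choosing the shifts and forming the sketches is fast. Consider one round of Lemma~\ref{lem:halve}, summed over all seeds. For a group inside one slab we use Lemma~\ref{lem:gram} with $\alpha=\gamma$, on only the rows with a piece in that slab. These groups cost $O(t^\gamma H\sum_{\text{pieces}}s_1)$ plus $(m+n)\poly(K)$, which is fast. For each seed, at most $HK\lceil s\kappa/n_0\rceil$ groups cross a boundary between slabs, and we treat them directly. They cost $O(m't^2HK\lceil s\kappa/n_0\rceil)$ in all, which is $O(m's+m'\poly(K))$ because $n_0\ge t^2HK\kappa$.

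\emph{Error.} Let $\mN=(\mI-\mP)\mX$. Among its top $k$ right singular vectors, let $\mV$ contain those with squared singular value at least $\delta^2/k$, padded with zero columns to width $k$. Then $\KN{\mN}^2\le\FN{\mN\mV}^2+\delta^2$. Column $j$ of $\mN$ has squared norm at most $p_j$, so
\[
\|\mV_{j,:}\|^2\le kp_j/\delta^2 .
\]
Thus Lemma~\ref{lem:seed} applies to the restriction $\mV_g$ of $\mV$ to panel $g$, with $p=\bar p_g$. That lemma holds for every matrix, so it does not matter that $\mV$ depends on the seeds.

Define $\mD_a$ with $k$ columns and one block of rows per slab. The block is $\mS_l\mV_g/H$ if seed $a$ is good for $\mV_g$, and zero otherwise. For a unit vector $z$, the numbers $\beta_g^2=\|\mV_gz\|^2+n_0\bar p_g$ sum to at most $2$. Hence $\|\mD_a\|_2^2\le2K/H$. The part of $\mY_a\mD_a$ outside the span of the surviving columns therefore has Frobenius norm at most
\[
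(\delta/K)\,\FN{\mY_a}\,\|\mD_a\|_2\le\delta\FN{\mX_a}.
\]
It remains to compare $\mY_a\mD_a$ with $\mX_a\mV$. The difference has four sources, and we bound the squared Frobenius norm of each, summed over $a$.
\begin{enumerate}
\item The discarded columns contribute at most $s\cdot(k/\delta^2)/(s\kappa)\le\delta^2$, by Cauchy--Schwarz in each row.
\item The panels for which the seed is not good contribute at most
\[
\sum_a\FN{\mX_a}^2\sum_{g:\,a\text{ not good}}\FN{\mV_g}^2\le k/n_0\le\delta^2 .
\]
\item In the other panels, replacing each piece $y$ by $H^{-1}\sum_ly|_{T_l}$ contributes at most $\delta^2$, by~\eqref{eq:drop}.
\item Inserting the factors $\mS_l\T\mS_l$ changes the product of a row $x$ with $\mV z$ by at most $\sum_g3\delta\beta_g\|x_g\|\le3\sqrt2\,\delta\|x\|$, for every unit $z$. This contributes at most $18\delta^2$.
\end{enumerate}
So $\FN{\mN\mV}=O(\delta)$, and hence $\KN{\mN}=O(\delta)$.
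\end{proof}

\section{Deterministic low-rank approximation}\label{sec:lra}

\subsection{Algorithm description}
Algorithm~\ref{alg:lra} first finds a crude approximation and then refines it. The crude stage maintains a growing set $J$ of columns. To \emph{probe} a submatrix $\mA'$ formed by some rows of $\mA$ means the following.
\begin{enumerate}
\item Let $\mU$ be an orthonormal basis for the span of the columns $J$ of $\mA'$. Obtain $\mS$ from Lemma~\ref{lem:bss}, applied to $\mU$ with all $a_i=1$. Set $\mL=\mU(\mS\T\mU)^\dagger\mS\T\mA'$, or $\mL=\mathbf 0$ if the span is trivial.
\item Run $\mathit{Split}(\mA',\mL,1/10)$. The \emph{score} of the probe is $\sum_i\varphi_i$.
\item If the score is positive, compute the row of $\mA'-\mL$ with the largest $\varphi_i$. Add to $J$ the index of its entry of largest absolute value.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Deterministic relative-error rank-$k$ approximation}\label{alg:lra}
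\textbf{1. Crude approximation.} Let $b=\lceil k\log_2(800n)\rceil$ and $J=\emptyset$.
\begin{enumerate}
\item[(a)] Divide the rows into $b^2$ possibly empty batches, each with at most $\nnz(\mA)/b^2+n$ nonzeros. Probe each batch once.
\item[(b)] Merge the $b$ batches of highest score. Probe the merged batch $b+1$ times and keep the probe of lowest score.
\item[(c)] Stack the matrices $\mL$ of this probe and of the unmerged batches. Let $\mB$ be the best rank-$k$ approximation of the stack.
\end{enumerate}
\textbf{2. Refinement.} Let $\delta=\varepsilon/80$ and repeat $O(\log mn)$ times, with $\mF=\mA-\mB$:
\begin{enumerate}
\item[(a)] Run $\mathit{Split}(\mA,\mB,\delta)$ to get $\mE$ and $\mM_1,\dots,\mM_p$.
\item[(b)] By Lemmas~\ref{lem:sparse} and~\ref{lem:masked}(c), find a subspace that contains the rows of $\mB$, $\delta$-deflates $\mE$, and $(\delta/p)$-deflates every $\mM_\nu$. Let $\mW$ be an orthonormal basis of it.
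\item[(c)] By Corollary~\ref{cor:prod} with $\eta=\delta/\FN{\mW}$, find $\mG$ with $\FN{\mG-\mF\mW}\le2\delta\FN{\mF}$.
\item[(d)] Replace $\mB$ by $(\mB+\mG\mW\T)_k$.
\end{enumerate}
\end{algorithm}

\subsection{Running time analysis}
There are $b^2+b+1$ probes, so $|J|\le\poly(K)$ and each probe is fast on its batch. The probed matrices contain, in total, at most
\[
\nnz(\mA)+(b+1)\,b\,\big(\nnz(\mA)/b^2+n\big)\le3\nnz(\mA)+n\poly(K)
\]
nonzeros. The stack has factors of width $\poly(K)$, so truncating it costs $(m+n)\poly(K)$. Each refinement makes $\lambda^{O(1)}$ calls to procedures that are fast on $\mA$. Its remaining work is on dense matrices with $\poly(K)$ columns. Hence Algorithm~\ref{alg:lra} is fast on $\mA$.

\subsection{Error bounds}

\begin{theorem}\label{thm:lra}
Algorithm~\ref{alg:lra} returns $\mB$ of rank at most $k$ with $\FN{\mA-\mB}^2\le(1+\varepsilon)\OPT^2$.
\end{theorem}

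\subsubsection{Intermediate results}
The first lemma removes any dependence on the condition number. Its potential involves the singular vectors of $\mA$ but not the singular values.

\begin{lemma}\label{lem:crude}
After Stage 1, $\FN{\mA-\mB}\le(1200\,bmn+1)\OPT$.
\end{lemma}
\begin{proof}
Call a probe \emph{bad} if its residual $\mF=\mA'-\mL$ has $\FN{\mF}>300mn\,\OPT$. We claim that at most $b$ probes are bad. Let $\mV\in\R^{n\times k}$ contain the top $k$ right singular vectors of $\mA$, with rows $v_j\T$. Put
\[
\eta=\frac1{20\sqrt n},\qquad\mG_J=\eta^2\mI+\sum_{j\in J}v_jv_j\T .
\]
The determinant of $\mG_J$ starts at $\eta^{2k}$, never decreases, and never exceeds $2^k$. It suffices to show that a bad probe at least doubles it.

We have $\mF=\mPi\mA'$ with $\mPi=\mI-\mU(\mS\T\mU)^\dagger\mS\T$. Lemma~\ref{lem:bss} gives $\|\mPi\|_2\le1+2\sqrt m\le3\sqrt m$. Also $\mPi\mU=\mathbf 0$, so $\mF$ vanishes on the columns $J$. The selected row $f$ has $10n\|f\|^2\ge\FN{\mF}^2/(2m)$, by Lemma~\ref{lem:split}. Writing $\mA=\mA_k+(\mA-\mA_k)$, we find that in a bad probe
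\[
f=\mV x+e,\qquad\|e\|\le3\sqrt m\,\OPT\le\eta\|f\|
\]
for some $x\in\R^k$. Scale so that $\|f\|=1$. Then $\|x\|\le1+\eta$ and $\sum_{j\in J}\langle v_j,x\rangle^2\le\eta^2$, so $x\T\mG_Jx\le3\eta^2$. The new index $j$ has $|\langle v_j,x\rangle|\ge n^{-1/2}-\eta=19\eta$. The determinant is multiplied by
\[
1+v_j\T\mG_J^{-1}v_j\ge1+\frac{\langle v_j,x\rangle^2}{x\T\mG_Jx}>2 ,
\]
which proves the claim.

One of the $b+1$ highest-scoring probes in step (a) is thus not bad, and neither is one of the probes in step (b). So every retained probe has score at most $2(300mn\,\OPT)^2$, and residual norm at most $600mn\,\OPT$. The stack $\mL$ satisfies $\FN{\mA-\mL}\le600\,bmn\,\OPT$. Finally,
\[
\FN{\mA-\mL_k}\le\FN{\mA-\mL}+\FN{\mL-\mA_k}\le2\FN{\mA-\mL}+\OPT.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refine}
One refinement replaces $\mB$ by $\mB'$ with $\FN{\mA-\mB'}\le\OPT+8\delta\FN{\mA-\mB}$.
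\end{lemma}
\begin{proof}
Let $\mP=\mW\mW\T$. Since $\mB\mP=\mB$, Lemma~\ref{lem:split} and step (b) give
\[
\KN{\mA(\mI-\mP)}=\KN{\mF(\mI-\mP)}\le\FN{\mF-\widetilde\mF}+\delta\FN{\mE}+\frac\delta p\sum_\nu\FN{\mM_\nu}\le4\delta\FN{\mF}.
\]
The matrix $\mA_k$ is a rank-$k$ orthogonal projector times $\mA$, so $\FN{\mA_k(\mI-\mP)}\le\KN{\mA(\mI-\mP)}$. Thus $\FN{\mA-\mA_k\mP}\le\OPT+4\delta\FN{\mF}$.

The matrix $\mB+\mG\mW\T$ is within $2\delta\FN{\mF}$ of $\mA\mP$, and $\mB'$ is its best rank-$k$ approximation. Therefore
\[
\FN{\mA\mP-\mB'}\le\FN{\mA\mP-\mA_k\mP}+4\delta\FN{\mF}.
\]
Both differences have their rows in the range of $\mP$, and so are orthogonal to $\mA(\mI-\mP)$. By the Pythagorean theorem, $\FN{\mA-\mB'}\le\FN{\mA-\mA_k\mP}+4\delta\FN{\mF}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lra}}
We have $8\delta=\varepsilon/10$. By the two lemmas, the error after $i$ refinements is at most
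\[
\frac{\OPT}{1-\varepsilon/10}+(\varepsilon/10)^i\,(1200\,bmn+1)\OPT .
\]
For some $i=O(\log mn)$ this is at most $(1+2\varepsilon/9)\OPT$, whose square is at most $(1+\varepsilon)\OPT^2$. The argument includes the case $\OPT=0$. \qed

\section{Deterministic CUR}\label{sec:cur}

\subsection{Algorithm description}
Greedy column selection costs a power of $k$ per nonzero entry. We therefore first pass to a weighted set of columns that holds only a small fraction of the nonzeros.

The procedure $\mathit{Select}(\mA,\mZ\mV\T,\varepsilon)$ takes an approximation in which $\mV$ has $d\le k$ orthonormal columns. Write $\mF=\mA-\mZ\mV\T$.
\begin{enumerate}
\item Let $t=\Theta(k^2/\varepsilon)$, with a large constant. Divide the columns into $t\lceil k^2/\varepsilon\rceil$ groups, each with at most $m$ nonzeros more than the average. Let $\mA_g,\mF_g,\mV_g$ be the restrictions to group $g$.
\item For each $g$, run $\mathit{Split}(\mA_g,\mZ\mV_g\T,\sqrt\varepsilon/10)$ and let $\psi_g$ be the sum of its numbers $\varphi_i$. Compute $\mG_g\approx\widetilde\mF_g\mV_g$ by Corollary~\ref{cor:prod} with $\eta=\sqrt{\varepsilon/k}$. Put $\psi=\sum_g\psi_g$.
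\item Apply Lemma~\ref{lem:greedy} with $t$ steps to the vectors
\[
y_g=\big(\mV_g\T\mV_g,\ \psi_g/\psi,\ \mG_g/\sqrt\psi\big),
\]
omitting the last two parts if $\psi=0$. Let the diagonal matrix $\mOm$ give each column the weight $\omega_g$ of its group. Put $\widehat\mF=\mF\mOm^{1/2}$ and $\widehat\mV=\mOm^{1/2}\mV$.
\item Obtain $\mS$ from Lemma~\ref{lem:bss}, applied to $\widehat\mV(\widehat\mV\T\widehat\mV)^{-1/2}$ and the squared column norms of $\widehat\mF$. Set
\[
\mX_0=\mS(\widehat\mV\T\mS)^\dagger,\quad\mX_*=\widehat\mV(\widehat\mV\T\widehat\mV)^{-1},\quad\mPi=\mI-\mX_0\widehat\mV\T,\quad\mN=\widehat\mF\mPi .
\]
\item Apply Lemma~\ref{lem:greedy} with $\lceil k/\varepsilon\rceil$ steps to the rank-one matrices $\mN_{:,j}(\mX_*)_{j,:}$. Let $\mD$ be the diagonal matrix of the weights. Return $\mX=\mOm^{1/2}(\mX_0+\mPi\mD\mX_*)$.
\end{enumerate}
Step 5 plays the role of adaptive sampling~\cite{DV06}, which was derandomized in~\cite{BW14} by enumerating hash functions.

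\begin{algorithm}[ht]
\caption{Deterministic optimal CUR. Here $\varepsilon_1<\varepsilon_2$ are small constant multiples of $\varepsilon$.}\label{alg:cur}
\begin{enumerate}
\item Run Algorithm~\ref{alg:lra} with accuracy $\varepsilon_1$. Write its output as $\mZ\mV\T$ with $\mV\T\mV=\mI_k$.
\item \textbf{Construct $\mC$.} Let $\mX=\mathit{Select}(\mA,\mZ\mV\T,\varepsilon_1)$, let $J$ index its nonzero rows, and put $\mC=\mA_{:,J}$.
\item Let $\mW=\mA\mX\mTh$ be an orthonormal basis for the range of $\mA\mX$. Write $\mA\mX\mV\T=\mW\mZ_1\T$. (If $\mA\mX=\mathbf 0$, return any row as $\mR$ and $\mU=\mathbf 0$.)
\item \textbf{Construct $\mR$.} Let $\mY=\mathit{Select}(\mA\T,\mZ_1\mW\T,\varepsilon_2)$, let $I$ index its nonzero rows, and put $\mR=\mA_{I,:}$.
\item \textbf{Construct $\mU$.} Put $\mU=\mX_{J,:}\,\mTh\,(\mY_{I,:})\T$.
\end{enumerate}
\end{algorithm}

\subsection{Running time analysis}
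In $\mathit{Select}$, the $\poly(K)$ groups partition the nonzeros, so Steps 1--3 are fast on $\mA$. The columns of positive weight contain at most $(\varepsilon/k^2)\nnz(\mA)+mt$ nonzeros. Each of $\widehat\mF$ and $\mN$ is a rescaling of these columns plus a known matrix of rank at most $2k$, and is kept in that form. Their column norms, and their products with matrices of $k$ columns, therefore cost $O((\varepsilon/k)\nnz(\mA)+(m+n)\poly(K))$. Steps 4 and 5 need $O(k/\varepsilon)$ such computations. The rest of Algorithm~\ref{alg:cur}, after its first step, involves only $O(k/\varepsilon)$ columns of $\mA$ and thin dense matrices. Hence Algorithm~\ref{alg:cur} is fast on $\mA$.

\subsection{Error bounds}

\begin{theorem}\label{thm:cur}
Algorithm~\ref{alg:cur} returns $\mC,\mU,\mR$ with $c,r=O(k/\varepsilon)$, $\rank(\mU)\le k$ and $\FN{\mA-\mC\mU\mR}^2\le(1+\varepsilon)\OPT^2$.
\end{theorem}

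\subsubsection{Intermediate results}
Both lemmas concern $\mathit{Select}$, and both assume $\FN{\mF}^2\le(1+\varepsilon)\OPT^2$.

\begin{lemma}\label{lem:weights}
We have $\frac12\mI\preceq\widehat\mV\T\widehat\mV\preceq\frac32\mI$, $\ \FN{\widehat\mF}^2\le8\FN{\mF}^2$, and $\FN{\widehat\mF\widehat\mV}=O(\sqrt\varepsilon)\FN{\mF}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\sum_g\FN{\mG_g}\le3\sum_g\FN{\mF_g}\FN{\mV_g}\le3\sqrt k\FN{\mF}$. Also $\psi$ is within a factor two of $\FN{\mF}^2$. Thus $\sum_g\|y_g\|=O(k)$, and Lemma~\ref{lem:greedy} gives $\|\sum_g(\omega_g-1)y_g\|\le\sqrt\varepsilon/2$. The first part of this vector gives the bounds on $\widehat\mV\T\widehat\mV$. The second gives $\FN{\widehat\mF}^2\le2\sum_g\omega_g\psi_g\le4\psi\le8\FN{\mF}^2$. The third gives
\begin{equation}\label{eq:third}
\Big\|\sum_g\omega_g\mG_g-\sum_g\mG_g\Big\|_{\mathrm F}=O(\sqrt\varepsilon)\FN{\mF}.
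\end{equation}

Let $\widetilde\mF$ consist of the matrices $\widetilde\mF_g$ side by side. Then
\[
\Big\|\mF\mOm\mV-\sum_g\omega_g\mG_g\Big\|_{\mathrm F}\le\FN{(\mF-\widetilde\mF)\mOm^{1/2}}\,\|\widehat\mV\|_2+\eta\sum_g\omega_g\FN{\mF_g}\FN{\mV_g}.
\]
The right side is at most $\sqrt\varepsilon\FN{\widehat\mF}\|\widehat\mV\|_2+\eta\FN{\widehat\mF}\FN{\widehat\mV}=O(\sqrt\varepsilon)\FN{\mF}$. The same bound holds with all weights equal to one. Together with~\eqref{eq:third}, this gives $\FN{\mF\mOm\mV-\mF\mV}=O(\sqrt\varepsilon)\FN{\mF}$. Finally,
\[
\FN{\mF\mV}^2=\FN{\mF}^2-\FN{\mA-\mA\mV\mV\T}^2\le\varepsilon\,\OPT^2\le\varepsilon\FN{\mF}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
The output $\mX$ has $O(k/\varepsilon)$ nonzero rows, and $\FN{\mA-\mA\mX\mV\T}^2\le(1+C_0\varepsilon)\OPT^2$ for an absolute constant $C_0>1$.
\end{lemma}
\begin{proof}
Every nonzero row of $\mX$ is a nonzero row of $\mX_0$ or of $\mD$, so there are at most $4k+\lceil k/\varepsilon\rceil$ of them. Lemmas~\ref{lem:bss} and~\ref{lem:weights} give $\sigma_d(\widehat\mV\T\mS)\ge1/3$. Hence $\widehat\mV\T\mX_0=\mI$ and $\FN{\widehat\mF\mX_0}\le3\FN{\widehat\mF}$. It follows that $\widehat\mV\T\mPi=\mathbf 0$, that $\mV\T\mX=\mI$, and that $\FN{\mN}=O(\FN{\mF})$.

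The rank-one matrices in Step 5 have total norm at most $\FN{\mN}\FN{\mX_*}=O(\sqrt k)\FN{\mF}$. By Lemma~\ref{lem:greedy}, $\FN{\mN(\mD-\mI)\mX_*}=O(\sqrt\varepsilon)\FN{\mF}$. Since $\mX_*=\mX_0+\mPi\mX_*$, we have
\[
\mF\mX=\widehat\mF\mX_*+\mN(\mD-\mI)\mX_* ,
\]
and Lemma~\ref{lem:weights} yields $\FN{\mF\mX}=O(\sqrt\varepsilon)\FN{\mF}$. Now $\mA\mX=\mZ+\mF\mX$, so
\[
\mA-\mA\mX\mV\T=\mF(\mI-\mV\mV\T)+(\mF\mV-\mF\mX)\mV\T .
\]
The two terms are orthogonal. Their squared norms are at most $\FN{\mF}^2$ and $O(\varepsilon)\FN{\mF}^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:cur}}
Take $\varepsilon_2=\varepsilon/C_0$ and $\varepsilon_1=\varepsilon_2/C_0$. By Theorem~\ref{thm:lra} and Lemma~\ref{lem:select}, the matrix $\mA\mX\mV\T=\mW\mZ_1\T$ has squared error at most $(1+\varepsilon_2)\OPT^2$. If it is zero we are done. Otherwise, Lemma~\ref{lem:select} applied to $\mA\T$ gives
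\[
\FN{\mA-\mW\mY\T\mA}^2\le(1+\varepsilon)\OPT^2 .
\]
By construction $\mW\mY\T\mA=\mA\mX\mTh\mY\T\mA=\mC\mU\mR$. The sets $I$ and $J$ have size $O(k/\varepsilon)$, and $\mU$ has rank at most $k$ because $\mX$ has $k$ columns. \qed

\medskip
Together with the running time analysis, this proves Theorem~\ref{thm:main}.

\end{document}
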